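\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N\mkern-2mu N}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}

\title[The cost of a linear growth constraint]{The cost of a linear growth constraint for shallow neural stochastic differential equations}
\author{Claude}
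\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
  We show that prescribing the global linear growth constant can be very expensive for neural networks with one hidden layer. In high dimension $k$, we construct a function with values in $[0,2]$ which polynomially many neurons approximate on the unit ball, but for which accuracy $1/16$ with growth constant $C$ takes $\exp(\Theta(\sqrt{k/C}))$ neurons, up to factors polynomial in $k$ and for all $C$ above an absolute constant. Moreover, given $k\geq5$, $C\geq1$ and a sufficiently small $\epsilon$, we construct a Lipschitz stochastic differential equation on $\R^{k+1}$ with growth constant $k$ for which a shallow neural equation with $3k+1$ neurons per coefficient achieves mean square error $\epsilon$, whereas growth constant $C$ requires $\epsilon^{-\Omega(k)}$ neurons. The lower bounds allow for arbitrary weights and arbitrary continuous activation functions.
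\end{abstract}

\maketitle

\section{Introduction}

A neural stochastic differential equation (neural SDE) is an It\^o equation whose coefficients are neural networks. Such equations are used as generative models and for the calibration of financial markets, see, e.g., \cite{TR19,CKT20}. Their universality was established by Kwossek, Pr\"omel and Teichmann~\cite{KPT25} by means of the `universal approximation property under a linear growth constraint': a continuous function with $|f|\leq C_f(1+|x|)$ can be approximated on any compact set by networks which satisfy $|\varphi|\leq C(1+|x|)$ on the whole space. By \cite[Theorem~2.3]{KPT25}, shallow networks, that is, networks with one hidden layer, suffice for this, and on a time horizon $T$ one may take $C=(1+T)(1+C_f)$. The size of $C$ matters, since it enters the quantitative estimates of \cite[Section~3]{KPT25} exponentially.

For deep networks, the constraint is enforced in \cite{KPT25} by truncating the output, which takes few additional neurons. For shallow networks, it is obtained from a density theorem, which gives no information on their size. It is thus natural to ask whether \cite[Theorem~2.3]{KPT25} can be improved to an efficient statement: if a small shallow network, or a small shallow neural SDE, approximates the target, is there one of comparable size which also respects the constraint?

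In this paper, we show that the answer is negative in both cases. In Section~\ref{sec: networks} we construct, for all large $k$, a function $f\colon\R^k\to[0,2]$ which is approximated on the unit ball to any accuracy $\epsilon$ by $(k/\epsilon)^{O(1)}$ neurons. With growth constant $C$ and accuracy $1/16$, the minimal number of neurons is $\exp(\Theta(\sqrt{k/C}))$, up to factors polynomial in $k$. Here, the lower bound holds for all $C\geq1$ and all continuous activation functions, and the upper bound for $C$ above an absolute constant and the ReLU, logistic and hyperbolic tangent activation functions. Variants of $f$, at smaller constant accuracies, show that no growth constant of the form $k^q$ removes the superpolynomial gap. On spherical shells in a fixed dimension $k\geq5$, the constrained size is not bounded by any function of the unconstrained size. This follows from a Bernstein inequality for spherical means of shallow networks.

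In Section~\ref{sec: SDEs} we prove a lower bound for neural SDEs themselves, in the setting of \cite{KPT25}: the neural SDE shares the state space, the initial value and the Brownian motion with the target. Given $k\geq5$, $C\geq1$ and a sufficiently small $\epsilon$, we exhibit an SDE on $\R^{k+1}$ for which $3k+1$ neurons per coefficient give mean square error $\epsilon$, while growth constant $C$ requires $\epsilon^{-\Omega(k)}$ neurons. Hence, the constraint alone causes a curse of dimensionality. The SDE depends on $\epsilon$: its growth constant is $k$, but its Lipschitz and ellipticity constants are powers of $\epsilon$. The result does not follow directly from Section~\ref{sec: networks}, because a neural SDE with large weights might keep its state in a thin set on which a small network happens to be accurate. We exclude this by a total variation estimate for occupation measures which needs no regularity of the networks and depends polynomially on the dimension.

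Upper bounds on the number of neurons of shallow neural SDEs can be found in \cite{CFK24}. The closest lower bounds that we know of are the depth separation theorems, see \cite{ES16,Dan17,SS17,SRV24} and, more recently, \cite{Bru26,BGO26,Dep27}. These concern functions which are hard for shallow networks on the domain of approximation. Our functions are easy there, and become hard only because a bound is imposed elsewhere. We are not aware of an earlier result of this kind for neural networks. It is the analogue of the gap between the bounded and the unbounded approximate degree of partial Boolean functions, see \cite{BKT20}.

Several ideas are borrowed. The lower bound on the ball uses unique set disjointness and Markov's inequality in the manner of \cite{NS94,Raz03}, and the upper bound uses sampling as in \cite{Bar93}. Rank arguments for arbitrary weights appear in \cite{Bru26,Dep27}, and the correlation of a single neuron with radial functions in each Wiener chaos is estimated in \cite{BGO26}. Our total variation estimate rests on a weighted parabolic version of the obstacle decomposition which was used in \cite{OSS26} for the Riesz transforms.

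\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: networks} treats constrained approximation by shallow networks on balls and on shells. Section~\ref{sec: SDEs} contains the corresponding separation for neural SDEs.

\section{Size of neural networks under a linear growth constraint}\label{sec: networks}

In this section, we compare the numbers of neurons that are needed on a compact set with and without a global growth bound.

\medskip

We first fix the notation. For vectors, matrices and tensors, $|\cdot|$ is the square root of the sum of the squared entries, and $\|f\|_{\infty,K}:=\sup_{K}|f|$. The letter $c\geq1$ stands for absolute constants and $c_m\geq 1$ for constants depending only on $m$; both may change from line to line. We write $G$ for a standard Gaussian vector, independent of everything else, and $\gamma_t$ for the density of $\sqrt t\,G$. We recall the inequalities of Markov and Bernstein: if a real polynomial $P$ of degree at most $\ell$ satisfies $|P|\leq1$ on $[-1,1]$, then $|P'|\leq\ell^2$ on $[-1,1]$ and $|P'(0)|\leq\ell$.

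\begin{definition}
  For $N\in\N$, the set $\cN_N$ of \textup{shallow networks with $N$ neurons} consists of the functions
  \begin{equation*}
    \varphi(x)=\sum_{n=1}^N w_n\rho_n(a_n^\top x+b_n),
  \end{equation*}
  with arbitrary $\rho_n\in C(\R;\R)$, weight vectors $a_n$, biases $b_n$, and scalar, vector or matrix valued readouts $w_n$. If $\rho_n=\rho$ for all $n$, we call $\varphi$ a \textup{$\rho$-network}. For time-dependent networks, the input is $(t,x)$.

  A function $\varphi$ of $x$, or of $(t,x)$, has \textup{growth constant} $C$ if $|\varphi|\leq C(1+|x|)$ everywhere.
\end{definition}

Fixing some of the inputs of a network in $\cN_N$ gives a network in $\cN_N$. In particular, the lower bounds of this section also apply to the time-dependent networks of \cite{KPT25}. They use the structure of a network only through the following classical apolarity argument.

\begin{lemma}\label{lem: span}
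  Let $\varphi\colon\R^k\to\R$ be a network in $\cN_N$ of at most linear growth, let $s>0$, and set $\Phi(x):=\E[\varphi(x+sG)]$. Then, for every $j\in\N$, the tensor $D^j\Phi(0)$ is a linear combination of $a_1^{\otimes j},\ldots,a_N^{\otimes j}$.
\end{lemma}

\begin{proof}
  Let $S$ be a tensor of order $j$ which is orthogonal to all $a_n^{\otimes j}$. The operator $\langle S,D^j\rangle$ annihilates $\rho_n(a_n^\top x+b_n)$ if $\rho_n$ is smooth. By locally uniform approximation, it does so in the sense of distributions if $\rho_n$ is continuous. Thus $\langle S,D^j\varphi\rangle=0$. Since $\varphi$ is a tempered distribution, we may convolve with $\gamma_{s^2}$ and obtain $\langle S,D^j\Phi(0)\rangle=0$.
\end{proof}

\subsection{Approximation on the unit ball}

Our first result determines the trade-off between the growth constant and the number of neurons for an explicit family of functions. The case $m=1$, in which $\epsilon_1=1/16$, is the one described in the introduction.

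\begin{theorem}\label{thm: ball}
  Let $m\in\N$ and $\epsilon_m:=\frac{m!}{4(4m)^m}$, let $K$ be the closed unit ball of $\R^k$, and let $\rho$ be the ReLU, the logistic sigmoid or the hyperbolic tangent. There is a constant $c_m$ such that, for every $k\geq c_m$, there exists a $7k^{m+3}$-Lipschitz function $f\colon\R^k\to[0,2]$ with the following properties.
  \begin{enumerate}
    \item[(i)] For every $\epsilon\in(0,1)$, some $\rho$-network $\varphi$ with at most $(k/\epsilon)^{c_m}$ neurons satisfies $\|\varphi-f\|_{\infty,K}\leq\epsilon$.
    \item[(ii)] If $\varphi\in\cN_N$ has growth constant $C\geq1$ and $\|\varphi-f\|_{\infty,K}\leq\epsilon_m$, then
    \begin{equation*}
      N\geq k^{-c_m}\exp\big(c_m^{-1}\sqrt k\,C^{-\frac1{2m}}\big).
    \end{equation*}
    \item[(iii)] For every $C\geq c_m$, some $\rho$-network $\varphi$ with growth constant $C$ and at most
    \begin{equation*}
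      k^{c_m}\exp\big(c_m\sqrt k\,C^{-\frac1{2m}}\big)
    \end{equation*}
    neurons satisfies $\|\varphi-f\|_{\infty,K}\leq\epsilon_m$.
  \end{enumerate}
\end{theorem}

\begin{remark}
  For $C=k^q$ and $m>q$, the bound in (ii) is superpolynomial in $k$. In contrast, a second hidden layer with two ReLU neurons truncates the network in (i) to $[0,2]$ without increasing the error, as in the proof of \cite[Proposition~2.4]{KPT25}.
\end{remark}

For the upper bounds we use trigonometric sums, by which we mean real-valued finite sums $h(x)=\sum_\xi h_\xi\exp(\mathrm{i}\xi^\top x)$. We call the vectors $\xi$ the frequencies and $\sum_\xi|h_\xi|$ the \emph{mass} of $h$. The mass is subadditive and submultiplicative.

\begin{lemma}\label{lem: sampling}
  Let $\rho$ be as in Theorem~\ref{thm: ball}, let $A\geq2$, and let $h$ be a trigonometric sum on $\R^k$ with mass at most $A$ and frequencies of norm at most $A$. Then there is a $\rho$-network $\varphi$ with at most $ckA^9$ neurons such that $|\varphi|\leq A$ on $\R^k$ and $|\varphi(x)-h(x)|\leq1/A$ for $|x|\leq A$.
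\end{lemma}

\begin{proof}
  We can write $h(x)=A_0\,\E[\cos(\xi^\top x+\vartheta)]$ with $0\leq A_0\leq A$ and a random pair satisfying $|\xi|\leq A$, $|\vartheta|\leq\pi$. Let $h_n$ be obtained by replacing the expectation by the mean of $n$ independent samples. By Hoeffding's inequality, $|h_n(x)-h(x)|>1/(4A)$ has probability at most $2\exp(-n/(32A^4))$ for each $x$. Both functions are $A^2$-Lipschitz, and the ball of radius $A$ has a $1/(8A^3)$-net with at most $(17A^4)^k$ points. Hence, for some $n\leq ckA^5$, there is a realization with $|h_n-h|\leq1/(2A)$ on this ball.

  Let $S$ be a non-decreasing $\rho$-network on $\R$ with at most two neurons and with limits $0$ and $1$ at $-\infty$ and $\infty$. Take a grid $s_0<\dots<s_J$ of mesh $\tau:=1/(8A^2)$ covering $[-A^2-\pi,A^2+\pi]$, with $J\leq cA^4$, and set
  \begin{equation*}
    \phi(s):=\cos s_0+\sum_{j=1}^J(\cos s_j-\cos s_{j-1})\,S(\beta(s-s_j)),\qquad\beta>0.
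  \end{equation*}
  Summation by parts shows that $\phi(s)$ is a convex combination of the numbers $\cos s_j$, so $|\phi|\leq1$ on $\R$. The total weight of the nodes with $|s_j-s|>2\tau$ is at most $S(-2\beta\tau)+1-S(\beta\tau)$ for $s\in[s_0,s_J]$. Thus $|\phi-\cos|\leq4\tau$ on $[s_0,s_J]$ for large $\beta$. Replacing the cosine in $h_n$ by $\phi$ gives the desired network.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: ball}]
  Throughout, $k$ is assumed to be sufficiently large in terms of $m$.

  \emph{Step 1.} We construct $f$. Let $R^2:=k/4+2m+1$, and use the coordinates $y_i:=Rx_i+\frac12$, in which
  \begin{equation}\label{eq: radius}
    R^2|x|^2=\frac k4+\sum_{i=1}^ky_i(y_i-1).
  \end{equation}
  Thus, the points $y\in\Z^k$ in $K$ have at most $m$ coordinates outside $\{0,1\}$. We define
  \begin{equation*}
    g(s):=\frac13+\frac23\cos\Big(\frac{2\pi}3(s-2)\Big),\qquad
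    M(x):=\frac1m\sum_{i=1}^kg(y_i)^2,\qquad
    \Lambda(x):=\prod_{i=1}^k\cos^{2k^2}(\pi y_i),
  \end{equation*}
  and $f:=\min(M^m\Lambda,2)$. Note that $g(0)=g(1)=0$, $g(2)=1$, $|g|\leq1$ and $|g'|\leq2$. The masses of $M$ and $\Lambda$ are at most $k$ and $1$. For $j\leq k$, the frequencies of $M^j\Lambda$ have norm at most $R\sqrt k\,(2\pi k^2+4\pi j/3)\leq7k^3$. In particular, $f$ is $7k^{m+3}$-Lipschitz.

  We claim that
  \begin{equation}\label{eq: bounded on ball}
    M^j\Lambda\leq2\quad\text{on }K,\qquad j=m,m+1.
  \end{equation}
  Let $x\in K$, let $z\in\Z^k$ be a point closest to $y$, and set $\delta:=|y-z|$. Since $\cos^2(\pi s)\leq\exp(-4s^2)$ for $|s|\leq\frac12$, we have $\Lambda(x)\leq\exp(-4k^2\delta^2)$. The numbers $z_i(z_i-1)$ are even and non-negative. If their sum is at most $2m$, then $\sum_ig(z_i)^2\leq m$, so that $\sqrt{M(x)}\leq1+2\delta$ and
  \begin{equation*}
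    M^j\Lambda(x)\leq\exp(4j\delta-4k^2\delta^2)\leq\exp(j^2/k^2)\leq2.
  \end{equation*}
  Otherwise, \eqref{eq: radius} gives $\delta\geq\sqrt{R^2+1}-R\geq1/(2\sqrt k)$, and $M^j\Lambda(x)\leq k^je^{-k}\leq2$. This proves \eqref{eq: bounded on ball}. Hence $f=M^m\Lambda$ on $K$, and (i) follows from Lemma~\ref{lem: sampling} with $A=7k^{m+3}/\epsilon$.

  \emph{Step 2.} To prove (ii), we first turn $\varphi$ into a bounded matrix of low rank. We may assume that $C\leq k^m$, as the claim is trivial otherwise. For $u,v\in\{0,1\}^k$, let $x_{u,v}$ be the point with coordinates $y=u+v$. Then $|x_{u,v}|\leq3$, and by \eqref{eq: radius},
  \begin{equation*}
    |x_{u,v}|\leq1-\frac1{2k}\quad\text{and}\quad f(x_{u,v})=\Big(\frac{u^\top v}m\Big)^m\qquad\text{if }u^\top v\leq m.
  \end{equation*}
  Let $\Phi$ be as in Lemma~\ref{lem: span} with $s:=k^{-m-4}$. For $|x|\leq1-1/(2k)$, we have that
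  \begin{equation*}
    |\Phi(x)-f(x)|\leq\epsilon_m+7k^{m+3}s\sqrt k+\E\big[(C(2+s|G|)+2)\1_{\{2ks|G|>1\}}\big]\leq\frac32\epsilon_m.
  \end{equation*}
  Moreover, $\Phi=\varphi*\gamma_{s^2}$ extends to an entire function on $\mathbb C^k$ with
  \begin{equation*}
    |\Phi(z)|\leq C(2+|\operatorname{Re}z|)\exp\big(|\operatorname{Im}z|^2/(2s^2)\big).
  \end{equation*}
  Let $P$ be its Taylor polynomial at $0$ of degree $d:=30s^{-2}$. For $|x|\leq3$, Cauchy's estimates for $\zeta\mapsto\Phi(\zeta x)$ on $|\zeta|=2$ yield $|P(x)-\Phi(x)|\leq8C\exp(18s^{-2})2^{-d}\leq\epsilon_m/2$. Therefore, the matrix $Q(u,v):=P(x_{u,v})$ satisfies
  \begin{equation}\label{eq: matrix}
    |Q(u,v)|\leq6C\quad\text{for all }u,v,\qquad
    \Big|Q(u,v)-\Big(\frac{u^\top v}m\Big)^m\Big|\leq2\epsilon_m\quad\text{if }u^\top v\leq m.
  \end{equation}
  By Lemma~\ref{lem: span}, $P(x)=\sum_{n=1}^NP_n(a_n^\top x)$ with univariate polynomials of degree at most $d$. Since $a_n^\top x_{u,v}$ is a function of $u$ plus a function of $v$, the rank of $Q$ is at most $r:=N(d+1)$.

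  \emph{Step 3.} We bound $r$ from below. On $\{0,1\}$, consider the probability weights $\nu(0)=\frac23$, $\nu(1)=\frac13$ and the function $\chi(0)=-1/\sqrt2$, $\chi(1)=\sqrt2$, which has mean $0$ and variance $1$. Set $\mu_\theta(a,b):=\nu(a)\nu(b)(1+\theta\chi(a)\chi(b))$. For $|\theta|\leq\frac12$, this is a probability measure on $\{0,1\}^2$, and
  \begin{equation}\label{eq: gadget}
    \mu_{-1/2}(1,1)=0,\qquad\partial_\theta\mu_\theta(a,b)=\frac29(-1)^{a+b}.
  \end{equation}
  The products $\chi_I(u):=\prod_{i\in I}\chi(u_i)$ form an orthonormal basis of $L^2(\nu^{\otimes k})$. Regarding $Q$ as an integral operator on this space, we have
  \begin{equation*}
    \Gamma(\theta):=\sum_{u,v}Q(u,v)\prod_{i=1}^k\mu_\theta(u_i,v_i)=\sum_{I\subseteq\{1,\ldots,k\}}\theta^{|I|}\langle\chi_I,Q\chi_I\rangle.
  \end{equation*}
  By \eqref{eq: matrix}, $|\Gamma|\leq6C$ on $[-\frac12,\frac12]$, and the Hilbert--Schmidt norm of $Q$ is at most $6C$. Hence its nuclear norm, and with it $\sum_I|\langle\chi_I,Q\chi_I\rangle|$, is at most $6C\sqrt r$. Let $\ell:=\lceil\log_2\sqrt r\rceil\geq1$. On $[-\frac12,\frac12]$, the sum of the terms of $\Gamma$ of degree greater than $\ell$ is bounded by $3C$, and its $m$-th derivative by $6C\sqrt r\sup_{j>\ell}j^m2^{m-j}\leq c_mC\ell^m$. The remaining polynomial is thus bounded by $9C$, and applying Markov's inequality $m$ times gives
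  \begin{equation}\label{eq: Markov}
    |\Gamma^{(m)}(-\tfrac12)|\leq9C(2\ell^2)^m+c_mC\ell^m.
  \end{equation}

  On the other hand, \eqref{eq: gadget} shows that
  \begin{equation*}
    \Gamma^{(m)}(-\tfrac12)=m!\Big(\frac29\Big)^m\sum_{|I|=m}\ \sum_{u,v}Q(u,v)\prod_{i\in I}(-1)^{u_i+v_i}\prod_{i\notin I}\mu_{-1/2}(u_i,v_i),
  \end{equation*}
  and that only pairs with $u^\top v=\sum_{i\in I}u_iv_i\leq m$ contribute. Replacing $Q(u,v)$ by $(\sum_{i\in I}u_iv_i/m)^m$ changes the inner sum by at most $4^m\cdot2\epsilon_m=m!/(2m^m)$. After this replacement, the inner sum equals $m!/m^m$, since only the monomial $\prod_{i\in I}u_iv_i$ survives the alternating summation. It follows that $\Gamma^{(m)}(-\frac12)\geq k^m/c_m$. Together with \eqref{eq: Markov}, we obtain $\ell\geq c_m^{-1}\sqrt k\,C^{-1/(2m)}$. As $N(d+1)\geq4^{\ell-1}$, this proves (ii).

  \emph{Step 4.} For (iii), we may again assume that $C\leq k^m$, since the network for $C=k^m$ also serves for larger $C$. Let now $\ell:=\lceil\sqrt k\,(C/2)^{-1/(2m)}\rceil$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and set
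  \begin{equation*}
    p(t):=\frac k{2\ell^2}\Big(1-T_\ell\Big(1-\frac{2t}k\Big)\Big),\qquad h:=p(M)^m\Lambda.
  \end{equation*}
  We have $p(0)=0$ and $p'(0)=1$. On $[0,k]$, we have $0\leq p\leq k/\ell^2$ and, by Markov's inequality, $|p'|\leq1$ and $|p''|\leq2\ell^2/k$, so that $0\leq t-p(t)\leq\ell^2t^2/k$. Hence $0\leq h\leq C/2$ on $\R^k$, and \eqref{eq: bounded on ball} implies that
  \begin{equation*}
    |h-f|\leq m\frac{\ell^2}kM^{m+1}\Lambda\leq8m(C/2)^{-1/m}\leq\frac{\epsilon_m}2\qquad\text{on }K,
  \end{equation*}
  provided that $C\geq c_m$. Since $1-2M/k$ has mass at most $3$, the recursion $T_{j+1}(t)=2tT_j(t)-T_{j-1}(t)$ shows that $T_\ell(1-2M/k)$ has mass at most $7^\ell$. As $m\ell\leq k$, Lemma~\ref{lem: sampling} applies to $h$ with $A:=\max((7^\ell k)^m,7k^3,2/\epsilon_m)$. The resulting network has the claimed size and accuracy. It has growth constant $C$ because $|\varphi(x)|\leq C/2+1$ for $|x|\leq A$ and $|\varphi(x)|\leq A\leq|x|$ otherwise.
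\end{proof}

\subsection{Approximation on a spherical shell}

On other compact sets, the cost of the constraint is unbounded even in a fixed dimension. Let $\Theta$ be uniformly distributed on the unit sphere of $\R^k$, and write $\bar\varphi(r):=\E[\varphi(r\Theta)]$ for the spherical mean of $\varphi$. We have the following inequality of Bernstein type.

\begin{proposition}\label{prop: Bernstein}
  Let $k\geq5$, and let $\varphi\colon\R^k\to\R$ be a network in $\cN_N$ with growth constant $C$. Then $\bar\varphi$ is continuously differentiable on $(0,\infty)$, and
  \begin{equation*}
    |\bar\varphi'(r)|\leq cCk\,N^{\frac1{k-3}},\qquad r\in[\tfrac12,2].
  \end{equation*}
\end{proposition}

\begin{proof}
  Since $\varphi(r\,\cdot)$ has growth constant $2C$, it suffices to prove the estimate for $r=1$. Set $\alpha:=k/2$ and $j:=\lfloor(k-1)/2\rfloor\geq2$, and write $(\alpha)_l:=\alpha(\alpha+1)\cdots(\alpha+l-1)$.

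  \emph{Step 1.} Let $\psi(x):=\varphi(x/\sqrt k)$ and $\Psi(x):=\E[\psi(x+G)]$. By Parseval's identity for the Hermite expansion,
  \begin{equation*}
    \sum_{l\geq0}\frac{|D^l\Psi(0)|^2}{l!}=\E[\psi(G)^2]\leq4C^2.
  \end{equation*}
  Regarded as a symmetric $k^l\times k^l$ matrix, $D^{2l}\Psi(0)$ has trace $\Delta^l\Psi(0)$ and, by Lemma~\ref{lem: span}, rank at most $N$. Thus $|\Delta^l\Psi(0)|^2\leq N|D^{2l}\Psi(0)|^2$.

  The variable $|G|^2/2$ has density $w(u):=u^{\alpha-1}e^{-u}/\Gamma(\alpha)$, and $F(u):=\bar\varphi(\sqrt{u/\alpha})$ is the conditional expectation of $\psi(G)$ given $|G|^2/2=u$. The Laguerre polynomials $L_l:=L_l^{(\alpha-1)}$ form an orthogonal basis of $L^2(w)$, with squared norms $(\alpha)_l/l!$ and generating function $\sum_lL_l(u)(-t)^l=(1+t)^{-\alpha}\exp(ut/(1+t))$, see \cite[Chapter~V]{Sze75}. For $u=|x|^2/2$, the last expression equals $\gamma_{1+t}(x)/\gamma_1(x)$, so the heat equation gives $\Delta^l\gamma_1(x)=(-2)^l\,l!\,L_l(u)\gamma_1(x)$. Hence, the coefficients $F_l$ of $F$ in the normalized Laguerre basis satisfy
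  \begin{equation*}
    F_l^2=\frac{|\Delta^l\Psi(0)|^2}{4^l\,l!\,(\alpha)_l}\leq N\frac{(1/2)_l}{(\alpha)_l}\frac{|D^{2l}\Psi(0)|^2}{(2l)!}.
  \end{equation*}
  Since $\alpha\geq j+\frac12$, we have
  \begin{equation*}
    \frac{(\alpha)_l}{(1/2)_l}\geq\frac{(j+1/2)_l}{(1/2)_l}=\frac{(l+1/2)_j}{(1/2)_j}\geq\frac{l^j}{j!},
  \end{equation*}
  and we conclude that $\sum_ll^jF_l^2\leq4C^2Nj!$.

  \emph{Step 2.} For $l\geq j$, the $j$-th derivative of $L_l$ is $(-1)^jL_{l-j}^{(\alpha-1+j)}$. These polynomials are orthogonal in $L^2(u^jw)$, with squared norms $(\alpha)_l/(l-j)!$. Therefore, $F$ has a weak $j$-th derivative on $(0,\infty)$ with
  \begin{equation*}
    \int_0^\infty|F^{(j)}(u)|^2u^jw(u)\dd u=\sum_{l\geq j}\frac{l!}{(l-j)!}F_l^2\leq4C^2Nj!.
  \end{equation*}
  In particular, $F\in C^{j-1}((0,\infty))$. Let $H(v):=F(\alpha v)=\bar\varphi(\sqrt v)$. As $\Gamma(\alpha)\leq\alpha^\alpha$, we have $\alpha w(\alpha v)\geq e^{-3\alpha}$ for $v\in[\frac12,\frac32]$. Using $k\leq3j$ and $j^j\leq e^jj!$, we get that
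  \begin{equation*}
    \int_{1/2}^{3/2}|H^{(j)}(v)|^2\dd v\leq k^je^{3k/2}\cdot4C^2Nj!\leq\big(2C\sqrt N\,28^jj!\big)^2.
  \end{equation*}

  \emph{Step 3.} Let $P$ be the Taylor polynomial of $H$ at $1$ of degree $j-1$, and let $h:=10^{-3}N^{-1/(2j-1)}$. For $|v-1|\leq h$, the integral form of the remainder and the Cauchy--Schwarz inequality give
  \begin{equation*}
    |H(v)-P(v)|\leq\frac{h^{j-1/2}}{(j-1)!}\cdot2C\sqrt N\,28^jj!\leq C.
  \end{equation*}
  Since $|H|\leq3C$ on this interval, we have $|P|\leq4C$ there. By Bernstein's inequality, $|\bar\varphi'(1)|=2|P'(1)|\leq8Cj/h$. As $2j-1\geq k-3$, the proof is complete.
\end{proof}

For $\lambda\geq2$, we consider the $3\lambda$-Lipschitz function and the shell
\begin{equation*}
  f_\lambda(x):=\max\big(-1,\min(1,\lambda(|x|^2-1))\big),\qquad K_\lambda:=\{x\in\R^k:\lambda\,\big||x|^2-1\big|\leq1\}.
\end{equation*}
Squares are cheap without the constraint. Indeed, Taylor's formula shows that, for $\delta>0$,
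\begin{equation}\label{eq: square}
  q_\delta(s):=\frac{\tanh(1+\delta s)+\tanh(1-\delta s)-2\tanh(1)}{\delta^2\tanh''(1)}\qquad\text{satisfies}\qquad|q_\delta(s)-s^2|\leq c\delta^2s^4.
\end{equation}

\begin{corollary}\label{cor: shell}
  Let $k\geq5$ and $\lambda\geq2$. Then $f_\lambda$ is a uniform limit on $K_\lambda$ of $\tanh$-networks with $2k+1$ neurons. If, however, $\varphi\in\cN_N$ has growth constant $C$ and $\|\varphi-f_\lambda\|_{\infty,K_\lambda}\leq\frac12$, then $N\geq(\lambda/(cCk))^{k-3}$.
\end{corollary}

\begin{proof}
  For the first claim, take $\lambda(\sum_iq_\delta(x_i)-1)$ and let $\delta\to0$. For the second, the values of $\bar\varphi$ at the radii $\sqrt{1\pm1/\lambda}$ differ by at least $1$, while these radii differ by at most $2/\lambda$. It remains to apply Proposition~\ref{prop: Bernstein}.
\end{proof}

\begin{remark}
  The exponent $k-3$ in Corollary~\ref{cor: shell} cannot be replaced by one larger than $k$. To see this, extend $f_\lambda$ periodically from $[-2,2]^k$ and convolve it with a product of Jackson kernels of degree $O_k(\lambda)$. The result is a cosine network with $O_k(\lambda^k)$ neurons which is bounded by $1$ and has error at most $\frac12$.
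\end{remark}

\section{Size of neural SDEs under a linear growth constraint}\label{sec: SDEs}

In this section, we show that the gap of Corollary~\ref{cor: shell} persists when the error is measured between solutions rather than between coefficients.

\medskip

We work on the time interval $[0,1]$, with a multidimensional Brownian motion $W$ with respect to a filtration $(\cF_t)$. For continuous coefficients and $x_0\in\R^n$, we compare solutions of
\begin{align}
  X_t&=x_0+\int_0^tb(X_s)\dd s+\int_0^t\sigma(X_s)\dd W_s,\label{eq: sde}\\
  \tilde X_t&=x_0+\int_0^t\tilde b(s,\tilde X_s)\dd s+\int_0^t\tilde\sigma(s,\tilde X_s)\dd W_s.\label{eq: neural sde}
\end{align}
In our example, $n=k+1$, $X=(Z,Y)$ takes values in $\R^k\times\R$, and $x_0=(e_1,0)$. The Brownian motion consists of scalar components $W^{ij}$, $1\leq i<j\leq k$, a $k$-dimensional component $W'$ and a scalar component $W''$. With $J_{ij}:=e_ie_j^\top-e_je_i^\top$, the equation reads
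\begin{equation}\label{eq: example}
  \mathrm dZ_t=-\frac{k-1}2Z_t\dd t+\sum_{i<j}J_{ij}Z_t\dd W^{ij}_t+\lambda^{-2}\dd W'_t,\qquad
  \mathrm dY_t=(2+f_\lambda(Z_t))\dd W''_t.
\end{equation}
That is, $Z$ is a slightly perturbed spherical Brownian motion, and its deviation from the unit sphere drives the volatility of $Y$. For $\lambda\geq k\geq5$, the coefficients of \eqref{eq: example} are $4\lambda$-Lipschitz and satisfy
\begin{equation}\label{eq: coefficients}
  |b(x)|+|\sigma(x)|\leq k(1+|x|),\qquad\sigma\sigma^\top\geq\lambda^{-4}I.
\end{equation}

\begin{theorem}\label{thm: sde}
  There is an absolute constant $c$ such that the following holds for all $\lambda\geq k\geq5$, where $X$ is the solution of \eqref{eq: example}.
  \begin{enumerate}
    \item[(i)] There are $\tanh$-networks $\tilde b,\tilde\sigma$ with at most $3k+1$ neurons each such that the solution of \eqref{eq: neural sde} satisfies
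    \begin{equation*}
      \E\Big[\sup_{t\in[0,1]}|\tilde X_t-X_t|^2\Big]\leq ce^{-\lambda}.
    \end{equation*}
    \item[(ii)] Let $\tilde b$ be continuous and $\tilde\sigma\in\cN_N$, both with growth constant $C\geq1$. If a solution of \eqref{eq: neural sde} satisfies
    \begin{equation*}
      \E\Big[\sup_{t\in[0,1]}|\tilde X_t-X_t|^2\Big]\leq(C\lambda)^{-c},\qquad\text{then}\qquad N\geq\Big(\frac\lambda{cCk}\Big)^{k-3}.
    \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{corollary}
  Let $c$ be as in Theorem~\ref{thm: sde}, let $k\geq5$ and $C\geq1$, and let $\epsilon>0$ be sufficiently small in terms of $k$ and $C$. For the SDE~\eqref{eq: example} with $\lambda:=\epsilon^{-1/(2c)}$, the bound $\E[\sup_t|\tilde X_t-X_t|^2]\leq\epsilon$ is achieved by $\tanh$-networks with at most $3k+1$ neurons each, whereas shallow networks with growth constant $C$ need at least $\epsilon^{-k/(10c)}$ neurons.
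\end{corollary}

\begin{proof}
  For small $\epsilon$, we have $ce^{-\lambda}\leq\epsilon\leq(C\lambda)^{-c}$ and $\lambda/(cCk)\geq\sqrt\lambda$. Moreover, $(k-3)/2\geq k/5$.
\end{proof}

\begin{remark}
  By \eqref{eq: coefficients} and \cite[Theorem~2.3, Proposition~3.6]{KPT25}, sufficiently large $\tanh$-networks with growth constant $2(k+1)$ do approximate \eqref{eq: example} to any accuracy. Note also that (ii) places no restriction on the architecture or the size of the drift.
\end{remark}

\subsection{Stability of occupation measures}

We first show that an It\^o process whose characteristics are close in $L^1$ to those of a Brownian motion has almost the same space-time occupation measure, in total variation. The point is that the estimate does not involve the modulus of continuity of the test function.

\begin{lemma}\label{lem: occupation}
  Let $U_t=\int_0^t\beta_s\dd s+\int_0^t\Sigma_s\dd W_s$ be an It\^o process in $\R^n$ with
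  \begin{equation*}
    \eta:=\E\int_0^1\big(|\beta_t|+|\Sigma_t\Sigma_t^\top-I|\big)\dd t<\infty.
  \end{equation*}
  Then, for every $\cF_0$-measurable random vector $\xi$ and every continuous function $\phi$ with values in $[0,1]$,
  \begin{equation*}
    \Big|\E\int_0^1\phi(\xi,t,U_t)\dd t-\E\int_0^1\phi(\xi,t,\sqrt t\,G)\dd t\Big|\leq5n^{3/2}\sqrt\eta.
  \end{equation*}
\end{lemma}

\begin{proof}
  By approximation, we may assume that $\xi$ takes finitely many values. Conditioning on these values and using Jensen's inequality, we may then omit $\xi$. By truncation, we may also assume that $\beta$ and $\Sigma$ are bounded. Finally, only the case $0<\eta\leq1$ needs a proof.

  \emph{Step 1.} On the strip $S:=(0,1)\times\R^n$, let $\cG F(t):=\int_0^t\gamma_{t-s}*F(s)\dd s$. By Plancherel's theorem, $\cG F$, $\partial_t\cG F$, $\nabla\cG F$ and $D^2\cG F$ depend continuously in $L^2(S)$ on $F\in L^2(S)$. Fix $\delta>0$ and set
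  \begin{align*}
    p(t,x)&:=\E[\gamma_\delta(x-U_t)],&q(t,x)&:=\gamma_{\delta+t}(x),\\
    B_i(t,x)&:=\E[\beta^i_t\gamma_\delta(x-U_t)],&F_{ij}(t,x)&:=\E[(\Sigma_t\Sigma_t^\top-I)_{ij}\gamma_\delta(x-U_t)].
  \end{align*}
  These functions are bounded and integrable, and $p,q$ are probability densities on $S$. Moreover, $\int_S|B|\leq\eta$ and $\sum_{i,j}\int_S|F_{ij}|\leq n\eta$. It\^o's formula for $s\mapsto\gamma_{\delta+t-s}(x-U_s)$ gives
  \begin{equation}\label{eq: Duhamel}
    p-q=\frac12\sum_{i,j}\partial_{ij}\cG F_{ij}-\sum_i\partial_i\cG B_i.
  \end{equation}

  \emph{Step 2.} The operators $\partial_{ij}\cG$ are not bounded on $L^1(S)$, so we modify $F_{ij}$. Let $\kappa:=\sqrt\eta$. We claim that, for every non-negative $F\in L^1(S)\cap L^2(S)$, there are a function $g$ and a set $E\subseteq S$ with
  \begin{equation}\label{eq: obstacle}
    0\leq g\leq\kappa q,\qquad\kappa\int_Eq\leq\int_SF,\qquad D^2\cG F=D^2\cG g\quad\text{a.e. on }S\setminus E.
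  \end{equation}
  Since $q$ is bounded, Picard iteration gives, for each $l\in\N$, a solution $v_l\in L^2(S)$ of
  \begin{equation*}
    v_l=\cG(F-g_l),\qquad g_l:=\kappa q\min(1,lv_l^+).
  \end{equation*}
  Testing $\partial_tv_l-\frac12\Delta v_l=F-g_l$ with $v_l^-$ shows that $v_l\geq0$. Hence $\int_S(F-g_l)=\int v_l(1,x)\dd x\geq0$. Along a subsequence, $g_l$ converges weakly in $L^2(S)$ to some $g$ with $0\leq g\leq\kappa q$, and, by Rellich's theorem, $v_l$ converges a.e. to $v:=\cG(F-g)\geq0$. On $E:=\{v>0\}$ we have $g_l\to\kappa q$ a.e., so Fatou's lemma gives the second assertion in \eqref{eq: obstacle}. The gradient of a Sobolev function vanishes a.e. on its zero set. Applying this twice, we get $D^2v=0$ a.e. on $\{v=0\}$, which is the third assertion.

  We apply \eqref{eq: obstacle} to the positive and negative parts of all $F_{ij}$, and now denote by $E$ the union of the resulting sets. Then $\int_Eq\leq n\sqrt\eta$, and by \eqref{eq: Duhamel}, there are functions with $|g_{ij}|\leq\kappa q$ such that $p-q$ coincides a.e. on $S\setminus E$ with
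  \begin{equation*}
    w:=\frac12\sum_{i,j}\partial_{ij}\cG g_{ij}-\sum_i\partial_i\cG B_i.
  \end{equation*}

  \emph{Step 3.} We estimate $\int_S|w|$ by duality. Let $\psi\in C_c^\infty(S)$ with $|\psi|\leq1$, and set $u(t):=\int_t^1\gamma_{s-t}*\psi(s)\dd s$. Then $\partial_tu+\frac12\Delta u=-\psi$, $u(1)=0$, and $|\nabla u|\leq\int_0^1s^{-1/2}\dd s=2$. Since $q$ solves the heat equation,
  \begin{equation*}
    \frac{\mathrm d}{\mathrm dt}\int|\nabla u|^2q\dd x=\int\big(|D^2u|^2-2\nabla u\cdot\nabla\psi\big)q\dd x.
  \end{equation*}
  We integrate in time, integrate by parts in space, and use $\int_S|\nabla q|\leq2\sqrt n$ to obtain
  \begin{equation*}
    \mathcal I:=\int_S|D^2u|^2q\leq-2\int_S\psi\,(q\Delta u+\nabla u\cdot\nabla q)\leq2\sqrt{n\mathcal I}+8\sqrt n.
  \end{equation*}
  Thus $\sqrt{\mathcal I}\leq4\sqrt n$, and
  \begin{equation*}
    \int_S\psi w=\frac12\sum_{i,j}\int_Sg_{ij}\partial_{ij}u+\int_SB\cdot\nabla u\leq\frac{\kappa n}2\sqrt{\mathcal I}+2\eta\leq4n^{3/2}\sqrt\eta.
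  \end{equation*}
  As $p$ and $q$ are probability densities, it follows that
  \begin{equation*}
    \Big|\int_S\phi\,(p-q)\Big|\leq\int_S(q-p)^+\leq\int_Eq+\int_S|w|\leq5n^{3/2}\sqrt\eta.
  \end{equation*}
  Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{From solutions to coefficients}

In \cite[Proposition~3.6]{KPT25}, the error of the solution is bounded in terms of the error of the coefficients. For non-degenerate equations, the growth constraint yields the following converse for the diffusion coefficient. Note that $\tilde\sigma$ is evaluated along $X$, and that its Lipschitz constant does not appear.

\begin{proposition}\label{prop: converse}
  Let $X$ and $\tilde X$ solve \eqref{eq: sde} and \eqref{eq: neural sde}, and let $A\geq\max(n,2)$. Suppose that $\sigma$ is $A$-Lipschitz, that $\sigma\sigma^\top\geq A^{-2}I$, that $\sup_t\E[|X_t|^2]\leq A$, and that
  \begin{equation*}
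    |b(x)|+|\sigma(x)|+|\tilde b(t,x)|+|\tilde\sigma(t,x)|\leq A(1+|x|),\qquad t\in[0,1],\;x\in\R^n.
  \end{equation*}
  If $\E[\sup_t|\tilde X_t-X_t|^2]\leq\epsilon$ for some $\epsilon\in(0,1]$, then
  \begin{equation*}
    \E\int_0^1|\tilde\sigma(t,X_t)-\sigma(X_t)|\dd t\leq A^c\epsilon^{1/16}.
  \end{equation*}
\end{proposition}

\begin{proof}
  We write $\lesssim$ for an inequality up to a factor $A^c$. Note that $\E[|\tilde X_t|^2]\lesssim1$.

  \emph{Step 1.} By It\^o's formula for $|\tilde X-X|^2$ and the growth bound on the drifts,
  \begin{equation}\label{eq: Ito}
    \E\int_0^1|\tilde\sigma(t,\tilde X_t)-\sigma(X_t)|^2\dd t\leq\epsilon+2\,\E\int_0^1|\tilde X_t-X_t|\,|\tilde b(t,\tilde X_t)-b(X_t)|\dd t\lesssim\sqrt\epsilon.
  \end{equation}

  \emph{Step 2.} We show that every continuous $\phi\colon[0,1]\times\R^n\to[0,1]$ satisfies
  \begin{equation}\label{eq: TV}
    \Big|\E\int_0^1\phi(t,\tilde X_t)\dd t-\E\int_0^1\phi(t,X_t)\dd t\Big|\lesssim\epsilon^{1/8}.
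  \end{equation}
  Let $h:=1/\lceil\epsilon^{-1/2}\rceil$, $t_j:=jh$ for $0\leq j<1/h$, and $S_j:=(\sigma\sigma^\top)^{1/2}(X_{t_j})$. Let $V$ be either $X$ or $\tilde X$, with drift $b^V_t$ and diffusion coefficient $\sigma^V_t$, and set $D_t:=\sigma^V_t-\sigma(X_{t_j})$ for $t\in[t_j,t_j+h)$. By \eqref{eq: Ito} and the Lipschitz continuity of $\sigma$, we have $\E\int_0^1|D_t|^2\dd t\lesssim\sqrt\epsilon+h\lesssim\sqrt\epsilon$.

  With respect to the filtration $(\cF_{t_j+hs})_{s\in[0,1]}$ and the rescaled Brownian motion, the process
  \begin{equation*}
    U^j_s:=h^{-1/2}S_j^{-1}(V_{t_j+hs}-V_{t_j}),\qquad s\in[0,1],
  \end{equation*}
  has drift $\sqrt h\,S_j^{-1}b^V$ and diffusion coefficient $\Sigma=S_j^{-1}\sigma(X_{t_j})+S_j^{-1}D$. The first summand of $\Sigma$ has orthonormal rows, so that $|\Sigma\Sigma^\top-I|\leq2A|D|+A^2|D|^2$. Hence, the quantities $\eta_j$ which Lemma~\ref{lem: occupation} associates with $U^j$ satisfy $\sum_jh\eta_j\lesssim\epsilon^{1/4}$. Applying the lemma with $\xi=(V_{t_j},S_j)$, we obtain
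  \begin{equation*}
    \Big|\E\int_0^1\phi(t,V_t)\dd t-\sum_jh\,\E\int_0^1\phi\big(t_j+hs,V_{t_j}+\sqrt{hs}\,S_jG\big)\dd s\Big|\leq5n^{3/2}\sum_jh\sqrt{\eta_j}\lesssim\epsilon^{1/8}.
  \end{equation*}
  Conditionally on $\cF_{t_j}$, the Gaussian vectors appearing here for $V=X$ and $V=\tilde X$ have the same covariance. Their total variation distance is thus at most $A|\tilde X_{t_j}-X_{t_j}|/\sqrt{hs}$. Consequently, the two sums differ by at most $2A\sqrt{\epsilon/h}\lesssim\epsilon^{1/4}$, which proves \eqref{eq: TV}.

  \emph{Step 3.} We take $\phi:=\min(1,|\tilde\sigma-\sigma|)$. By \eqref{eq: Ito} and the Lipschitz continuity of $\sigma$, we have $\E\int_0^1\phi(t,\tilde X_t)\dd t\lesssim\epsilon^{1/4}$, and so $\E\int_0^1\phi(t,X_t)\dd t\lesssim\epsilon^{1/8}$ by \eqref{eq: TV}. Since $|\tilde\sigma-\sigma|\leq A(1+|x|)\sqrt\phi$, the claim follows from the Cauchy--Schwarz inequality.
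\end{proof}

\subsection{Bounds for the perturbed spherical Brownian motion}

We can now combine Propositions~\ref{prop: Bernstein} and~\ref{prop: converse}.

\begin{proof}[Proof of Theorem~\ref{thm: sde}]
  \emph{Step 1.} We describe the law of $X_t$. Let $O$ be the process of orthogonal matrices which solves the Stratonovich equation $\mathrm dO=\sum_{i<j}J_{ij}O\circ\mathrm dW^{ij}$ with $O_0=I$. Conditionally on $O$, the process $B:=\int_0^\cdot O^\top\dd W'$ is a Brownian motion, so it is independent of $O$. Since $\sum_{i<j}J_{ij}^2=-(k-1)I$, It\^o's formula gives $Z_t=O_t(e_1+\lambda^{-2}B_t)$. In particular, $R_t:=|Z_t|$ satisfies
  \begin{equation}\label{eq: radial}
    \lambda^2(R_t^2-1)=2B^1_t+\lambda^{-2}|B_t|^2.
  \end{equation}

  For a unit vector $v$, the process $Ov$ is a Brownian motion on the sphere. The spherical harmonics of degree $l$ have eigenvalue $-l(l+k-2)/2$ for its generator and form a space of dimension at most $k^l$. For $t\geq\frac12$ and $k\geq20$, the density of $O_tv$ with respect to the uniform distribution is therefore at least $1-\sum_{l\geq1}(ke^{-(k-1)/4})^l\geq\frac12$. For the finitely many remaining $k$, the heat kernel is positive and continuous. So this density is at least $1/c$ for all $k\geq5$ and $t\in[\frac12,1]$. Given the path of $Z$, the variable $Y_t$ is centered Gaussian with variance in $[t,9t]$. Hence, for $t\in[\frac12,1]$ and measurable $\psi\geq0$,
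  \begin{equation}\label{eq: minorization}
    \int_{-1}^1\E[\psi(R_t\Theta,y)]\dd y\leq c\,\E[\psi(Z_t,Y_t)],
  \end{equation}
  where $\Theta$ is independent of $R_t$.

  \emph{Step 2.} To prove (i), we replace each $z_i$ in the coefficients of the equation for $Z$ by $\tanh(\delta z_i)/\delta$, and we replace $f_\lambda(z)$ by $\lambda(\sum_iq_\delta(z_i)-1)$. This takes $k$ and $2k$ neurons, respectively, and one further neuron for all constant terms. The coefficients are Lipschitz continuous, and we denote the solution by $(Z^\delta,Y^\delta)$. The function $\tanh(\delta s)/\delta$ is $1$-Lipschitz and differs from $s$ by at most $\delta^2|s|^3$. By the Burkholder--Davis--Gundy and Gr\"onwall inequalities, $\sup_t|Z^\delta_t-Z_t|\to0$ in every $L^p$, $p<\infty$, as $\delta\to0$. Using \eqref{eq: square} and Doob's inequality, we infer that
  \begin{equation*}
    \limsup_{\delta\to0}\E\Big[\sup_{t\in[0,1]}|Y^\delta_t-Y_t|^2\Big]\leq4\int_0^1\E\Big[\big((\lambda|R_t^2-1|-1)^+\big)^2\Big]\dd t.
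  \end{equation*}
  As $(s^+)^2\leq e^{\lambda s}$ for $s\in\R$, it follows from \eqref{eq: radial} and $\lambda\geq k\geq5$ that the integrand is at most
  \begin{equation*}
    e^{-\lambda}\,\E\big[\exp(2|B^1_t|+\lambda^{-2}|B_t|^2)\big]\leq e^{-\lambda}(2e^8)^{1/2}(1-4\lambda^{-2})^{-k/4}\leq ce^{-\lambda}.
  \end{equation*}
  Choosing $\delta$ small enough gives (i).

  \emph{Step 3.} To prove (ii), suppose that $\E[\sup_t|\tilde X_t-X_t|^2]\leq\epsilon:=(C\lambda)^{-c_0}$, with an absolute constant $c_0$ to be chosen. By \eqref{eq: coefficients} and $\E[|X_t|^2]\leq11$, Proposition~\ref{prop: converse} applies with $A:=C\lambda^2$. Let $\tilde\sigma_*$ be the entry of $\tilde\sigma$ which multiplies $\mathrm dW''$ in the last row. By \eqref{eq: minorization} and Jensen's inequality, there are $t\in[\frac12,1]$ and $y\in[-1,1]$ such that $\varphi:=\tilde\sigma_*(t,\cdot,y)$ satisfies
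  \begin{equation}\label{eq: radial error}
    \E\big[|\bar\varphi(R_t)-2-\bar f_\lambda(R_t)|\big]\leq A^c\epsilon^{1/16}.
  \end{equation}
  The network $\varphi\colon\R^k\to\R$ belongs to $\cN_N$ and has growth constant $2C$.

  Each of the two events
  \begin{equation*}
    E_\pm:=\Big\{\pm B^1_t\in[1,2],\ \sum_{i\geq2}(B^i_t)^2\leq2k\Big\}
  \end{equation*}
  has probability at least $1/c$. Since $2k+4\leq\lambda^2$, the quantity in \eqref{eq: radial} lies in $[2,5]$ on $E_+$ and in $[-4,-1]$ on $E_-$. In particular, $\bar f_\lambda(R_t)=\lambda(R_t^2-1)$ on both events. If $c_0$ is large enough, \eqref{eq: radial error} therefore provides radii $r_\pm\in[\frac12,2]$ with
  \begin{equation*}
    \lambda(r_+^2-r_-^2)\geq\frac3\lambda\qquad\text{and}\qquad|\bar\varphi(r_\pm)-2-\lambda(r_\pm^2-1)|\leq\frac1\lambda.
  \end{equation*}
  It follows that
  \begin{equation*}
    \bar\varphi(r_+)-\bar\varphi(r_-)\geq\frac\lambda3(r_+^2-r_-^2)\geq\frac\lambda3(r_+-r_-).
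  \end{equation*}
  Proposition~\ref{prop: Bernstein} now gives $\lambda\leq cCkN^{1/(k-3)}$, which proves (ii).
\end{proof}

\end{document}
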